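# Counting Discarded Weight: A Short Analysis of Noisy Dual Mirror Descent for Jointly-DP Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chen and Chua (NeurIPS 2024) on convex resource allocation under $(\varepsilon,\delta)$-joint differential privacy. The theorem says that, under strong duality, Noisy Dual Mirror Descent with the entropy potential has utility loss and per-constraint violation $\widetilde{\mathcal O}(\sqrt{\ln(1/\delta)}/\varepsilon)$. Our proof follows one nonnegative scalar: the weight held by the final prices plus the weight discarded by the projections. Its nonnegativity gives the utility guarantee, and its size controls the violation. No regret bound, strong convexity or anchor point is needed. The algorithm and its parameters are unchanged, and the violation bound no longer depends on the optimal prices. We recover the published violation bound under a normalization that its original proof uses, and show that it is false without one. We also include short proofs of the privacy guarantee, the guarantees for general potentials and the lower bound.

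## 1 Introduction

In a resource allocation problem, $n$ agents share $m$ resources. Agent $i$ privately holds a utility function $u_i$, a consumption function $a_i$ and a set $\mathcal X_i$ of acceptable allocations. Given a public supply $n\gamma b\in\mathbb R^m_+$, the planner wishes to solve

$$\max\Big\{\sum_{i=1}^n u_i(x_i)\;:\;\sum_{i=1}^n a_i(x_i)\le n\gamma b,\quad x_i\in\mathcal X_i\ \ \forall i\Big\}.\tag{1}$$

Joint differential privacy (JDP) asks that the allocations of all other agents reveal little about the data of agent $i$.

Chen and Chua [CC24] solve (1) under JDP by running noisy mirror descent on resource prices. Their main result, the upper bound behind their claim of near optimality, is [CC24, Theorem 3.10]. Its proof has several layers. A mirror descent inequality gives a regret bound. The regret is then bounded from both sides at a random anchor point, with the help of a perturbed primal problem. Finally, a weighted entropy is shown to be strongly convex, and its Bregman divergences are estimated. We ask how much of this the theorem needs.

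**Our contributions** First, we replace all of these layers by two identities for the price update and one inequality for a scalar Gaussian (Theorem 3.3). The same proof permits a larger stepsize, which saves a factor of order $\sqrt{\ln(2m)}$ in both guarantees. Second, we identify a normalization missing from the published violation bound (Proposition 3.4). Last, we prove the remaining theorems of [CC24]. Those proofs condense known arguments; the new argument is the one for Theorem 3.3. Table 1 compares the two routes.

*Table 1: Ingredients of the two proofs of the main theorem.*

| Task | [CC24] | This work |
|---|---|---|
| Controlling the prices | Mirror descent inequality [Bec17] and regret bound | Balance of weight, identity (10) |
| Second-order terms | Strong convexity of weighted entropy, via Hermite–Hadamard and Jensen | $\mathbb Ee^Y\le1+\mathbb EY+\mathbb EY^2$ |
| Bounding the violation | Random anchor, perturbed problem, Bregman estimates | Logarithm of the last price, identity (12) |
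| Common to both | Lagrangian duality, $\langle b,p^*\rangle\le\bar u/\gamma$, a Gaussian maximum | The same |

**Related work** JDP is due to Kearns et al. [KPRU14], and obtaining it from private prices is the billboard argument of Hsu et al. [HHR+14]. Dual gradient descent was applied to (1) in [HHRW16]. The closest analysis before [CC24] is that of Huang and Zhu [HZ18] for linear packing. They use multiplicative updates with truncated Laplace noise and track the Kullback–Leibler divergence to a comparator. Recent work on the online problem [YZMR26] also goes through the regret of the price sequence. We know of no proof of the main theorem other than the original one.

Our ingredients have classical sources. Comparing one weight with the total weight is the basic argument for multiplicative weights [LW94, PST95, AHK12], and exponential potentials play a similar role in constrained online optimization [SV24]. Nedić and Ozdaglar [NO09] read the violation off the last multiplier in the Euclidean dual subgradient method; see also [NP16]. What we add is the accounting of discarded weight. It makes these ideas work for the projected, noisy update and yields both guarantees from one inequality.

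## 2 Preliminaries

**Definition 2.1** (Joint differential privacy, [KPRU14]). *An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-JDP if, whenever datasets $\mathcal D,\mathcal D'$ differ only in agent $i$, every event $\mathcal S$ satisfies $\Pr[\mathcal M(\mathcal D)_{-i}\in\mathcal S]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')_{-i}\in\mathcal S]+\delta$. The subscript $-i$ omits agent $i$'s allocation.*

**Primal and dual problems** Write $\mathsf F(x)=\sum_iu_i(x_i)$, $a(x)=\sum_ia_i(x_i)$ and $\mathcal X=\prod_i\mathcal X_i$. The dual function is

$$\mathsf D(p)=\max_{x\in\mathcal X}\{\mathsf F(x)+\langle p,n\gamma b-a(x)\rangle\},\qquad p\ge0 .$$

The maximization separates across agents. As in [CC24], the maxima are taken to be attained. Each agent breaks ties by a fixed measurable rule that uses only the prices and her own data. Fix an optimum $x^*$ of (1) and a minimizer $p^*$ of $\mathsf D$. Substituting $x=x^*$ gives $\mathsf D(p^*)\ge\mathsf F(x^*)$, and *strong duality* means that equality holds.

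**Assumption 2.2** ([CC24, Assumption 2.5]).

1. *Each $u_i$ is concave, and each $a_i$ and $\mathcal X_i$ is convex.*
2. *On $\mathcal X_i$ we have $0\le u_i\le\bar u$ and $0\le a_i\le b$, where $\bar u>0$ and $b>0$ are public. If $0\in\mathcal X_i$, then $u_i(0)=0$ and $a_i(0)=0$.*
3. *We have $\gamma\in(0,1)$, the optimum $x^*$ exists, some resource constraint binds at $x^*$, and $p^*\ne0$.*
4. *If $0\notin\mathcal X_i$, then $\max_{x_i\in\mathcal X_i}\{u_i(x_i)-\langle p^*,a_i(x_i)\rangle\}\ge0$.*

This assumption is in force throughout. Let $\bar b$ and $\underline b$ be the largest and smallest entries of $b$, let $\bar\gamma=\max\{\gamma,1-\gamma\}$, and let $z\sim\mathcal N(0,I_m)$. For $\varepsilon>0$ and $\delta\in(0,1)$, put

$$c=\|b\|_2^2\Big(\frac{2\ln(1/\delta)}{\varepsilon^2}+\frac1\varepsilon\Big),\qquad G=(\bar\gamma n\bar b)^2,\qquad \kappa=\sqrt{\mathbb E\|z\|_\infty^2},\qquad L=\sqrt{2\ln(2m)} .$$

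## 3 The algorithm and analysis

Let $\Phi$ be a potential on a convex set $\mathcal W$, and let $B_\Phi(p,p')=\Phi(p)-\Phi(p')-\langle\nabla\Phi(p'),p-p'\rangle$.

**Algorithm 1** (Noisy Dual Mirror Descent, [CC24]). Fix public parameters $T,\eta,p^{(1)}$, and set $\sigma^2=Tc$. For $t=1,\dots,T$:

1. Let $x^{(t)}$ attain the maximum in $\mathsf D(p^{(t)})$, and set $g^{(t)}=n\gamma b-a(x^{(t)})$.
2. Set $\tilde g^{(t)}=g^{(t)}+\xi^{(t)}$, with fresh noise $\xi^{(t)}\sim\mathcal N(0,\sigma^2I_m)$.
3. Let $p^{(t+1)}$ minimize $\eta\langle\tilde g^{(t)},p\rangle+B_\Phi(p,p^{(t)})$ over $p\in\mathcal W\cap\mathbb R^m_+$.

The output is $x^{\mathcal A}=\frac1T\sum_tx^{(t)}$. Its violation vector is $v^{\mathcal A}=(a(x^{\mathcal A})-n\gamma b)^+$.

**Theorem 3.1** (JDP guarantee; [CC24, Theorem 3.2]). *Algorithm 1 is $(\varepsilon,\delta)$-JDP.*

### 3.1 Performance upper bounds under strong duality

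Performance is governed by the mean value of unsold resources and by the average noisy excess demand:

$$R=\frac1T\sum_t\mathbb E\langle p^{(t)},g^{(t)}\rangle,\qquad d=-\frac1T\sum_t\tilde g^{(t)} .$$

Indeed, the definitions of $\mathsf D$ and $p^*$ give

$$\mathsf F(x^{(t)})+\langle p^{(t)},g^{(t)}\rangle=\mathsf D(p^{(t)})\ge\mathsf D(p^*)\ge\max\big\{\mathsf F(x^*),\ \mathsf F(x^{(t)})+\langle p^*,g^{(t)}\rangle\big\}.$$

Average over $t$ and take expectations. Since $\mathsf F$ is concave and the noise is centered,

$$\mathsf F(x^*)-\mathbb E\mathsf F(x^{\mathcal A})\le R,\qquad -R\le\mathbb E\langle p^*,d\rangle.\tag{2}$$

Convexity of $a$ gives

$$a(x^{\mathcal A})-n\gamma b\le d+\bar\xi,\qquad\text{where }\bar\xi=\frac1T\sum_t\xi^{(t)}\sim\mathcal N(0,cI_m).\tag{3}$$

It remains to bound $R$ and $d$. We use two elementary facts about Gaussians. The second is well known (see [DGVW10]) and serves only to evaluate $\kappa$.

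**Lemma 3.2** (Gaussian estimates). *(i) If $Y$ is a real Gaussian variable with $\mathbb EY^2\le1$, then $\mathbb Ee^Y\le1+\mathbb EY+\mathbb EY^2$. (ii) We have $1\le\kappa\le L$.*

**Theorem 3.3** (Main theorem: utility and feasibility guarantees). *Assume strong duality. Let $K=2\bar u/\gamma$ and $\ell=2+(\ln m-1)^+$. Run Algorithm 1 with*

$$\Phi(p)=\sum_jb_jp_j\ln(b_jp_j),\qquad\mathcal W=\{p\ge0:\langle b,p\rangle\le K\},\qquad p_j^{(1)}=\frac K{mb_j}.$$

*For every $T\ge1$ and every $0<\eta\le\underline b/\sqrt{T(G+\sigma^2)}$,*

$$\mathsf F(x^*)-\mathbb E\mathsf F(x^{\mathcal A})\le\frac{2K}{\eta T},\qquad\mathbb E\|v^{\mathcal A}\|_\infty\le\frac{2\ell\bar b}{\eta T}+\kappa\sqrt c.\tag{4}$$

*In particular, the parameters of [CC24, Theorem 3.10], namely $\eta=\underline b/\sqrt{T(G+\sigma^2\kappa^2)}$ and $T\ge G/(c\kappa^2)$, give*

$$\mathsf F(x^*)-\mathbb E\mathsf F(x^{\mathcal A})\le\frac{4\sqrt2\,\bar u}{\gamma\underline b}\,\kappa\sqrt c,\qquad\mathbb E\|v^{\mathcal A}\|_\infty\le\Big(2\sqrt2\,\ell\,\frac{\bar b}{\underline b}+1\Big)\kappa\sqrt c.\tag{5}$$

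The proof, in Appendix A.3, treats $b_jp_j/K$ as a weight. Each round multiplies the weights by exponentials of the noisy excess demands, and then discards any total weight above one. Let $M$ be the final weight plus everything discarded. Adding up the changes gives $0\le\mathbb EM\le2-\eta TR/K$, which bounds $R$. Taking the logarithm of one final weight gives $\eta Td_j/b_j\le\ln m-1+M$. The second inequality of (2) then bounds $\mathbb EM$, and hence the violation.

The largest stepsize allowed in (4), with $T\ge G/c$, gives $1/(\eta T)\le\sqrt{2c}/\underline b$. This removes the factor $\kappa$ from the utility bound in (5) and from the leading term of the violation bound.

### 3.2 Recovering the published bounds

With $\beta=2+\bar b(\ln(m\bar b)-1)^+$, the bounds printed in [CC24, Theorem 3.10] are

$$\mathsf F(x^*)-\mathbb E\mathsf F(x^{\mathcal A})\le\frac{8\bar u}{\gamma\underline b}L\sqrt c,\qquad\mathbb E\|v^{\mathcal A}\|_\infty\le\frac{4\bar u\beta}{\gamma\underline b\|p^*\|_1}L\sqrt c.\tag{6}$$

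The first follows from (5) with a factor $\sqrt2$ to spare. The original proof of the second invokes the inequality $2\|p^*\|_1\le K$ [CC24, Appendix A.7]. This holds when $\underline b\ge1$, but not in general.

**Proposition 3.4** (The printed violation bound). *(i) If $2\|p^*\|_1\le K$, and in particular if $\underline b\ge1$, then (5) implies (6). (ii) Without that condition, the second inequality of (6) can fail.*

The condition $\underline b\ge1$ is only a choice of units. Multiplying $b$ and all the $a_i$ by one constant leaves the distribution of $x^{\mathcal A}$ unchanged. The violation bound in (5) scales correctly under this change, while the one in (6) does not.

### 3.3 General potentials

The guarantees of [CC24] that do not assume strong duality also follow quickly from (2) and (3). They are not used for the main theorem. Here we keep the regret and anchor argument of [CC24], in shortened form.

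Let $\Phi$ be $\alpha$-strongly convex for an $\ell_p$ norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. As the update requires, $\Phi$ is differentiable at the iterates. Put $\kappa_*^2=\mathbb E\|z\|_*^2$ and $G_*=(\bar\gamma n\|b\|_*)^2$. Let $E=\{0,e_1,\dots,e_m\}$ consist of the origin and the standard basis vectors.

**Theorem 3.5** (General potentials; [CC24, Theorems 3.5 and 3.6]). *Suppose $0\in\mathcal W$ and $B_0:=B_\Phi(0,p^{(1)})>0$. Take $\eta=\sqrt{\alpha B_0/(T(G_*+\sigma^2\kappa_*^2))}$ and $T\ge G_*/(c\kappa_*^2)$. Then*

$$\mathsf F(x^*)-\mathbb E\mathsf F(x^{\mathcal A})\le2\sqrt{2B_0/\alpha}\;\kappa_*\sqrt c .$$

*Suppose also that $2\|p^*\|_1E\subseteq\mathcal W$, and let $B_1=\max_{e\in E}B_\Phi(2\|p^*\|_1e,p^{(1)})$. Then*

$$\mathbb E\|v^{\mathcal A}\|_\infty\le\big(2Q\kappa_*+2\sqrt{2\ln m}\big)\sqrt c,\qquad Q=\frac{B_0+B_1}{\sqrt{\alpha B_0}\,\|p^*\|_1}.\tag{7}$$

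## 4 The lower bound

Chen and Chua observed that an always-feasible algorithm must hold back resources for an agent who might have a compulsory request. A single application of Definition 2.1 turns their observation into a bound.

**Theorem 4.1** (Minimax lower bound). *Let $n\ge2$, $\bar u>0$ and $h=\min\{1,n\gamma,n(1-\gamma)\}$. Some dataset satisfying Assumption 2.2 and strong duality forces expected utility loss at least $(1-\delta)\bar uh$ on every $(\varepsilon,\delta)$-JDP algorithm that outputs feasible allocations.*

The instance of [CC24] has $\bar u=m$ and implicitly needs $n\gamma\le n-1$. For those values, with $\varepsilon\ge\max\{1,1/(n\gamma)\}$ and $\delta\le1/2$, the loss is at least $m/(2\varepsilon)$. This implies the bound $m/(4\varepsilon)$ of [CC24, Theorem 4.3]. That statement leaves $\bar u$ free, so the choice $\bar u=m/h$ covers $n\gamma>n-1$ as well.

## 5 Discussion and conclusion

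**Limitations.** As in [CC24], the guarantees hold in expectation. The $\widetilde{\mathcal O}$ notation assumes $\varepsilon\le\ln(1/\delta)$ and suppresses $\bar u$, $\gamma$ and $b$, which may depend on $m$. We have kept these parameters explicit, and we make no new claim about how closely the upper and lower bounds match. The weight argument is specific to the entropy potential.

For that potential, the update has a closed form, and both guarantees can be read from it once the discarded weight is counted. It would be interesting to know whether the same accounting simplifies the analysis of private online allocation.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

This is the moment method of [ACG+16, Mir17], written out for this case. Let $\mathcal D,\mathcal D'$ differ in agent $i$. The other agents' allocations are the same function of the transcript $(\tilde g^{(t)})_{t\le T}$ under both datasets [HHR+14]. It therefore suffices to compare the two laws $P,P'$ of the transcript.

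The transcript before round $t$ determines $p^{(t)}$. Let $\Delta_t$ be the value of $g^{(t)}$ at these prices under $\mathcal D$, minus its value under $\mathcal D'$. Only agent $i$ contributes, so $\|\Delta_t\|_2\le\|b\|_2$. Under $P$, the log-likelihood ratio is

$$\Lambda=\ln\frac{dP}{dP'}=\sum_t\frac{2\langle\xi^{(t)},\Delta_t\rangle+\|\Delta_t\|_2^2}{2\sigma^2}.$$

Put $\lambda=2\ln(1/\delta)/\varepsilon$, so that $\sigma^2=T\|b\|_2^2(\lambda+1)/\varepsilon$. Integrating out $\xi^{(T)},\dots,\xi^{(1)}$ in turn gives

$$\mathbb E_Pe^{\lambda\Lambda}\le\exp\Big(\frac{\lambda(\lambda+1)T\|b\|_2^2}{2\sigma^2}\Big)=e^{\lambda\varepsilon/2}.$$

By Markov's inequality, $P(\Lambda>\varepsilon)\le e^{-\lambda\varepsilon/2}=\delta$. Hence $P(\mathcal S)\le e^\varepsilon P'(\mathcal S)+\delta$ for every event $\mathcal S$. ∎

### A.2 Proof of Lemma 3.2

(i) Let $Y\sim\mathcal N(\mu,s^2)$ and $r^2=\mu^2+s^2\le1$, where we may assume $r>0$. The quantity $\mathbb Ee^Y-1-\mu=e^{\mu+s^2/2}-1-\mu$ is a power series in $(\mu,s)$ with nonnegative coefficients and no terms of degree below two. So it is at most $r^2$ times its value at $(|\mu|/r,s/r)$. With $\theta=1-|\mu|/r\in[0,1]$, that value is $e^{1-\theta^2/2}-2+\theta$. This is at most $1$, because

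$$(3-\theta)e^{\theta^2/2}\ge3-\theta+\theta^2\ge11/4>e .$$

(ii) Clearly $\kappa\ge1$, and $\kappa=1\le L$ when $m=1$. For $m\ge2$, let $\tau=\sqrt{2\ln m}$ and let $\varphi$ be the standard normal density. Two uses of $\Pr[z_1>s]\le\varphi(s)/s$ give

$$\kappa^2\le\tau^2+m\int_\tau^\infty2s\Pr[|z_1|>s]\,ds\le\tau^2+\frac{4m\varphi(\tau)}\tau=2\ln m+\frac2{\sqrt{\pi\ln m}}\le2\ln(2m).\qquad∎$$

### A.3 Proof of Theorem 3.3

By parts 2 and 4 of Assumption 2.2, every agent's best surplus at prices $p^*$ is nonnegative. Thus, as in [CC24], $n\gamma\langle b,p^*\rangle\le\mathsf D(p^*)=\mathsf F(x^*)\le n\bar u$, that is,

$$\langle b,p^*\rangle\le K/2.\tag{8}$$

**Step 1: Write out the update.** Put $w_j^{(t)}=b_jp_j^{(t)}/K$ and $y_j^{(t)}=-\eta\tilde g_j^{(t)}/b_j$, so that $w_j^{(1)}=1/m$. The update minimizes the strictly convex function $\sum_jw_j\big(\ln(w_j/w_j^{(t)})-1-y_j^{(t)}\big)$ over $w\ge0$ with $\sum_jw_j\le1$. Its solution is

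$$w_j^{(t+1)}=\frac{w_j^{(t)}e^{y_j^{(t)}}}{Z_t},\qquad Z_t=\max\Big\{1,\ \sum_jw_j^{(t)}e^{y_j^{(t)}}\Big\}.\tag{9}$$

Indeed, at this point every partial derivative equals $-\ln Z_t\le0$, and this is zero unless the constraint $\sum_jw_j\le1$ is tight.

**Step 2: Add up the weight.** Division by $Z_t$ removes exactly $Z_t-1$ from the total weight. Therefore

$$M:=\sum_jw_j^{(T+1)}+\sum_t(Z_t-1)=1+\sum_t\sum_jw_j^{(t)}\big(e^{y_j^{(t)}}-1\big).\tag{10}$$

Given the past, $y_j^{(t)}$ is Gaussian with mean $-\eta g_j^{(t)}/b_j$. Since $|g_j^{(t)}|\le\bar\gamma nb_j$, its second moment is at most $\eta^2(G+\sigma^2)/\underline b^2\le1/T$. Apply Lemma 3.2(i) to each term of (10), and use $\sum_jw_j^{(t)}\le1$:

$$\mathbb EM\le2-\frac{\eta T}KR.\tag{11}$$

As $M\ge0$, we get $R\le2K/(\eta T)$. By (2), this is the utility bound in (4).

**Step 3: Take logarithms.** Iterating (9) gives

$$\frac{\eta T}{b_j}d_j=\sum_ty_j^{(t)}=\ln m+\ln w_j^{(T+1)}+\sum_t\ln Z_t.\tag{12}$$

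Since $\ln s\le s-1$, the right side is at most $\ln m-1+M$. It is therefore at most $H:=\ell-2+M\ge0$, simultaneously for all $j$. By (11), (2) and (8),

$$\mathbb EH\ \le\ \ell-\frac{\eta T}KR\ \le\ \ell+\frac{\eta T}K\mathbb E\langle p^*,d\rangle\ \le\ \ell+\frac{\langle b,p^*\rangle}K\,\mathbb EH\ \le\ \ell+\frac12\mathbb EH .$$

The prices and the $g^{(t)}$ are bounded, so $R$ and $\mathbb EH$ are finite. Hence $\mathbb EH\le2\ell$. By (3), $\|v^{\mathcal A}\|_\infty\le\bar bH/(\eta T)+\|\bar\xi\|_\infty$. Since $\mathbb E\|\bar\xi\|_\infty\le\kappa\sqrt c$, the violation bound in (4) follows.

Finally, the stepsize of [CC24] is admissible because $\kappa\ge1$. For $T\ge G/(c\kappa^2)$ it satisfies $1/(\eta T)=\sqrt{G/T+c\kappa^2}/\underline b\le\kappa\sqrt{2c}/\underline b$, which turns (4) into (5). ∎

### A.4 Proof of Proposition 3.4

(i) By (8), $2\underline b\|p^*\|_1\le K$, so $\underline b\ge1$ implies $2\|p^*\|_1\le K$. The printed violation bound equals $2K\beta L\sqrt c/(\underline b\|p^*\|_1)$.

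For $m=1$ this is at least $8L\sqrt c$, by (8) and $\beta\ge2$, whereas (5) gives $(4\sqrt2+1)\sqrt c$.

For $m\ge2$, the inequality $\ln(2/\bar b)\le2/\bar b-1$ gives $\beta\ge\bar b\ln(2m)$. The printed bound is therefore at least $4(\bar b/\underline b)\ln(2m)L\sqrt c$, and it suffices to check that

$$(2\sqrt2\,\ell+1)\,\kappa\le4\ln(2m)\,L .$$

For $m\ge3$, use $\kappa\le L$ and $\ell=1+\ln m$. The difference $4\ln(2m)-2\sqrt2\ell-1$ increases with $m$ and exceeds $0.2$ at $m=3$. For $m=2$, we have $\kappa^2=1+\frac12\mathbb E|z_1-z_2|\,\mathbb E|z_1+z_2|=1+2/\pi$. The left side is then below $8.6$ and the right side is above $9.2$.

(ii) Fix $\varepsilon,\delta$ and let $m\to\infty$. Take $b=\mathbf 1/m$, $\gamma=1/2$ and $\bar u=1$. Give every agent $\mathcal X_i=[0,1]$, $u_i(x)=x$ and $a_i(x)=xe_1/m$. Assumption 2.2 and strong duality hold, with $p^*=me_1$, $K=4$ and $\beta=2$. The printed violation bound is $16L\sqrt c$.

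Take $n=\lfloor40m\kappa\sqrt c\rfloor$, which tends to infinity since $c=\Theta(1/m)$. Then $G=(n/(2m))^2\le400c\kappa^2$, so $T=400$ is admissible. The second-moment bound in Step 2 above gives $\mathbb E\sum_t|y_1^{(t)}|\le\sqrt T=20$. Thus $\sum_t|y_1^{(t)}|<\ln(m/4)$ with probability $1-o(1)$.

On this event, (9) gives $w_1^{(t)}<1/4$, that is, $p_1^{(t)}<m$, in every round. Every agent then always chooses $x=1$, and the first constraint is violated by $n/(2m)=(20-o(1))\kappa\sqrt c$. The standard asymptotic $\mathbb E\|z\|_\infty\sim\sqrt{2\ln m}$ gives $\kappa/L\to1$. Hence $\mathbb E\|v^{\mathcal A}\|_\infty\ge(20-o(1))L\sqrt c$, which exceeds the printed bound for large $m$. ∎

### A.5 Proof of Theorem 3.5

For every $p\in\mathcal W\cap\mathbb R_+^m$, the first-order condition for the update reads

$$\eta\langle\tilde g^{(t)},p^{(t+1)}-p\rangle\le B_\Phi(p,p^{(t)})-B_\Phi(p,p^{(t+1)})-B_\Phi(p^{(t+1)},p^{(t)}).$$

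Taking $p=p^{(t)}$ shows that $\alpha\|p^{(t+1)}-p^{(t)}\|\le\eta\|\tilde g^{(t)}\|_*$, so the prices have finite moments. Strong convexity and Young's inequality give

$$\eta\langle\tilde g^{(t)},p^{(t)}-p^{(t+1)}\rangle\le B_\Phi(p^{(t+1)},p^{(t)})+\frac{\eta^2}{2\alpha}\|\tilde g^{(t)}\|_*^2 .$$

Add the two inequalities and sum over $t$. On every sample path, and for all such $p$,

$$\eta\sum_t\langle\tilde g^{(t)},p^{(t)}\rangle+\eta T\langle d,p\rangle\le B_\Phi(p,p^{(1)})+\frac{\eta^2}{2\alpha}\sum_t\|\tilde g^{(t)}\|_*^2 .$$

The first term has mean $\eta TR$. The last has mean at most $B_0$, since $\mathbb E\|\tilde g^{(t)}\|_*^2\le2(G_*+\sigma^2\kappa_*^2)$. Also $1/(\eta T)\le\kappa_*\sqrt{2c/(\alpha B_0)}$. The choice $p=0$ gives $\eta TR\le2B_0$, and (2) yields the utility bound.

Next let $V=\max_{e\in E}\langle d,e\rangle$, and choose $p=2\|p^*\|_1e$ for a maximizing $e$. This gives $\eta T(R+2\|p^*\|_1\mathbb EV)\le B_0+B_1$. By (2), $R\ge-\|p^*\|_1\mathbb EV$. Hence $\mathbb EV\le\sqrt2\,Q\kappa_*\sqrt c$, and (3) gives

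$$\mathbb E\|v^{\mathcal A}\|_\infty\le\big(\sqrt2\,Q\kappa_*+\mathbb E\|z\|_\infty\big)\sqrt c .$$

For $m\ge2$ this implies (7), because $L\le2\sqrt{2\ln m}$. For $m=1$ we have $\kappa_*=1$, and one of $0$ and $2p^*$ is at distance at least $p^*$ from $p^{(1)}$. So $B_1\ge\alpha(p^*)^2/2$ and $Q\ge2\sqrt{B_1/\alpha}/p^*\ge\sqrt2$. Then $\mathbb E|z|=\sqrt{2/\pi}<(2-\sqrt2)Q$, and (7) follows again. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Give every agent $u_i(x)=\bar ux$ and $a_i(x)=xb$, with $x$ a scalar, and let $\mathcal X_i=[0,1]$ for $i<n$. In dataset $\mathcal D_k$, for $k\in\{0,1\}$, let $\mathcal X_n=\{r_k\}$, where

$$r_0=(n\gamma-n+1)^+,\qquad r_1=\min\{1,n\gamma\},\qquad r_1-r_0=h .$$

Since $0\le n\gamma-r_k\le n-1$, both datasets can exhaust the supply and have optimum $\bar un\gamma$. Any $p^*\ge0$ with $\langle b,p^*\rangle=\bar u$ makes every surplus zero and has $\mathsf D(p^*)=\bar un\gamma$. So Assumption 2.2 and strong duality hold for both.

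On $\mathcal D_1$, feasibility gives the event $\sum_{i<n}x_i>n\gamma-r_1$ probability zero. By JDP, it has probability at most $\delta$ on $\mathcal D_0$. Outside this event, the utility on $\mathcal D_0$ is at most $\bar u(n\gamma-h)$. Inside it, feasibility bounds the utility by $\bar un\gamma$. The expected loss on $\mathcal D_0$ is therefore at least $(1-\delta)\bar uh$. ∎
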